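# An Elementary Proof of the Sign Theorem for Rational Multivariate Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The subject of this paper is a theorem of Jibetean: if a quotient $a/b$ of relatively prime real polynomials is non-negative wherever it is defined on $\mathbf{R}^n$, then $a$ and $b$ are both non-negative or both non-positive on $\mathbf{R}^n$. We prove it by applying the intermediate value theorem and long division to the zero set of $a+b$. No result of real algebraic geometry is needed. The argument extends to connected open sets and to finitely many polynomials without a common factor whose pairwise products are non-negative.

*2020 Mathematics Subject Classification:* 14P99, 12D10, 90C26.
*Keywords and Phrases:* rational functions, non-negative polynomials, sign changes, polynomial division, global optimization.

## 1 Introduction

Minimizing a rational function $p/q$ over $\mathbf{R}^n$ amounts to finding the best constant $\alpha$ in the inequality $p/q\ge\alpha$. To make this inequality polynomial, one needs the sign of $q$. Passing to $pq/q^2$, as in [7], settles the sign but raises the degrees. Jibetean [4, Theorem 2.1] proved a theorem showing that this is unnecessary: a rational function in lowest terms which is bounded below has a denominator that does not change sign.

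We know of two published approaches to this theorem. Both examine an irreducible factor of $ab$ which changes sign, and show that its multiplicity is even.

The original proof [4] uses two substantial results. One is Artin's solution of Hilbert's 17th problem [2, Theorem 6.1.1]. The other is the sign-changing criterion of Dubois and Efroymson ([3], [2, Theorem 4.5.1]), by which such a factor generates a real ideal.

The proof of Jibetean and de Klerk [5] is the simplest earlier one known to us, and the closest to ours. It works on an open ball and adapts the classical proof of the criterion, as presented by Lam [6]. The chosen factor and its cofactor are viewed, through Gauss's lemma, as polynomials in one variable over a field of rational functions. The two are shown to have a common zero on each line of a parallel family, which rules out a Bézout identity between them. Hence the factor divides its cofactor, and it remains to account for multiplicities. (This summary of [5] and [6] is from memory. None of our proofs depends on it.)

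Our proof looks at the sum $a+b$ instead of the product. Under the hypothesis, *every* real zero of the sum is a common zero of $a$ and $b$. So there is no factor to choose, no multiplicity to follow, and no separate search for common zeros. Dividing $a$ and $b$ by one polynomial then finishes the proof inside the polynomial ring, without a field of fractions or a Bézout identity. Like the earlier proofs, we take unique factorization of polynomials for granted.

Two devices are borrowed. The family of parallel lines comes from the classical argument in [5], [6]. Division by an element of least degree is the textbook way to show that ideals of polynomials in one variable are principal. Balaich and Cocos [1] also use long division to obtain common factors from zero sets, in two variables. The contribution here is the reduction to $a+b$ and the short proof that it permits.

Section 2 contains the proof and an extension. Section 3 recovers the consequences for optimization. Section 4 follows the argument through an example, and Section 5 concludes.

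## 2 Main result

We write $\mathbf{R}[x]=\mathbf{R}[x_1,\dots,x_n]$, with $n\ge1$. Polynomials are *relatively prime* if they have no non-constant common divisor. A polynomial *changes sign* if it takes both a positive and a negative value.

Besides the intermediate value theorem, we use three facts from elementary algebra.

- A polynomial which vanishes on a non-empty open set is zero.
- If $a,b$ are relatively prime and $g\neq 0$, then $\gcd(ga,gb)=g$. This is immediate from unique factorization.
- Let $h\ne0$ have leading coefficient $c$ with respect to a variable $t$. For any polynomial $f$ and all large $k$ we can write $c^kf=uh+r$, with polynomials $u,r$ and $\deg_t r<\deg_t h$. This is long division, in which one multiplies by $c$ before cancelling each leading term. We put $\deg_t0=-\infty$.

**Theorem 2.1 (Jibetean [4])** *Let $a,b\in\mathbf{R}[x]$ be relatively prime, with $b\neq0$. Suppose that $a(x)/b(x)\ge0$ at every $x\in\mathbf{R}^n$ with $b(x)\ne0$. Then either $a,b\ge0$ on all of $\mathbf{R}^n$, or $a,b\le0$ on all of $\mathbf{R}^n$.*

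**Proof**
Put $s=a+b$ and let $Z$ be the set of real zeros of $s$. At no point do $a$ and $b$ have opposite signs. Hence both vanish on $Z$, and it suffices to show that $s$ does not change sign.

Suppose it does. Choose affine coordinates $(y,t)\in\mathbf{R}^{n-1}\times\mathbf{R}$ in which $s(0,0)<0<s(0,1)$. For all $y$ near $0$ we still have $s(y,0)<0<s(y,1)$, so $(y,t)\in Z$ for some $t\in(0,1)$. Therefore

$$\text{no non-zero polynomial in } y \text{ alone vanishes on } Z. \tag{1}$$

Among the non-zero polynomials vanishing on $Z$ (such as $s$), take $h$ of least degree in $t$. Let $c(y)$ be its leading coefficient in $t$. For large $k$, divide $c^ka$ and $c^kb$ by $h$. The remainders vanish on $Z$ and have smaller degree in $t$ than $h$, so they are zero. Thus $h$ divides $\gcd(c^ka,c^kb)=c^k$. Then $c^k$ vanishes on $Z$, contradicting (1). □

The case $n=1$ is included: the polynomials in $y$ are then the constants, and (1) says that $Z$ is not empty.

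The same argument gives a more general statement. For two polynomials on a ball, it is the version in [5].

**Theorem 2.2** *Let $U\subseteq\mathbf{R}^n$ be open and connected, and let $a_1,\dots,a_m\in\mathbf{R}[x]$ have no non-constant divisor common to all of them. If $a_ia_j\ge0$ on $U$ for all $i,j$, then either all $a_i$ are non-negative on $U$, or all $a_i$ are non-positive on $U$.*

**Proof**
Put $s=a_1+\dots+a_m$ and let $Z$ be the set of zeros of $s$ in $U$. As before, every $a_i$ vanishes on $Z$, and it suffices to show that $s$ does not change sign on $U$.

Suppose that $s$ changes sign on an open ball contained in $U$. Choose coordinates as above, with $(0,0)$ and $(0,1)$ in that ball. For $y$ near $0$ the segment from $(y,0)$ to $(y,1)$ lies in the ball, so (1) holds. The division step shows that $h$ divides $\gcd(c^ka_1,\dots,c^ka_m)=c^k$, and we reach the same contradiction.

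Thus $U$ is covered by the interiors of the sets $\{x\in U\mid s(x)\ge0\}$ and $\{x\in U\mid s(x)\le0\}$. These interiors are disjoint. Otherwise all $a_i$ would vanish on a non-empty open set, and so would be zero and have a non-constant common divisor. As $U$ is connected, one of the two interiors is $U$. □

**Remark 2.3** The part of the sign-changing criterion used in [4] now follows in turn. It states that if an irreducible $f$ changes sign on $\mathbf{R}^n$ and $g_1^2+\dots+g_m^2=fw$ with polynomials $g_i,w$, then $f$ divides each $g_i$. Indeed, put $b=(1+w^2)f+g_i^2$. Since $g_i^2\le|fw|$,

$$fb\ \ge\ f^2\,(1+w^2-|w|)\ \ge\ 0\quad\text{on }\mathbf{R}^n.$$

By Theorem 2.2, $f$ and $b$ are not relatively prime. So $f$ divides $b$, hence $g_i^2$, hence $g_i$.

## 3 Application to the minimization of rational functions

For completeness we derive the consequences of Theorem 2.1 drawn in [4]. Let $p,q\in\mathbf{R}[x]$ be relatively prime, with $q\neq0$, and put

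$$\alpha^*=\inf\{\,p(x)/q(x)\mid x\in\mathbf{R}^n,\ q(x)\ne0\,\}.$$

**Proposition 3.1** *If $\alpha\in\mathbf{R}$ and $\alpha\le\alpha^*$, then $p-\alpha q$ and $q$ are both non-negative or both non-positive on $\mathbf{R}^n$.*

**Proof**
A common divisor of $p-\alpha q$ and $q$ also divides $p$, so it is constant. The quotient $(p-\alpha q)/q$ is non-negative where it is defined, and Theorem 2.1 applies. □

**Corollary 3.2** *If $q$ changes sign, then $\alpha^*=-\infty$. If $q\ge0$ on $\mathbf{R}^n$, then, with $\sup\emptyset=-\infty$,*

$$\alpha^*=\sup\{\,\alpha\in\mathbf{R}\mid p(x)-\alpha q(x)\ge0\quad\forall x\in\mathbf{R}^n\,\}. \tag{2}$$

**Proof**
If $q$ changes sign, Proposition 3.1 excludes every real lower bound for $p/q$. If $q\ge0$, then $q$ is positive somewhere, and the proposition shows that every real lower bound satisfies the constraint in (2). Conversely, dividing the constraint by $q(x)>0$ shows that every feasible $\alpha$ is a lower bound. □

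The case $q\le0$ is handled by changing the signs of $p$ and $q$. The semi-definite relaxation of [4] is obtained from (2) by requiring $p-\alpha q$ to be a sum of squares of polynomials.

## 4 Example

To see where relative primality enters, consider a pair which lacks it:

$$a=(yt-1)\,t^2,\qquad b=(yt-1)\,y^2.$$

Here $ab\ge0$, but $s=(yt-1)(t^2+y^2)$ changes sign. The set $Z$ consists of the hyperbola $yt=1$ and the origin, so (1) holds. We may take $h=y(yt-1)$, with $c=y^2$. The divisions are exact, as the proof predicts:

$$ca=yt^2\,h,\qquad cb=y^3\,h.$$

Thus $h$ divides $c\cdot\gcd(a,b)$. It does not divide $c$, and its factor $yt-1$ is the common divisor of $a$ and $b$.

Cancelling that divisor leaves the relatively prime pair $t^2$, $y^2$. Their sum does not change sign. Its zero set is the origin alone, on which the polynomial $y$ vanishes.

## 5 Conclusions

If two relatively prime polynomials never have opposite signs, then their sum vanishes only at their common zeros. Long division places these zeros over a proper algebraic subset of $\mathbf{R}^{n-1}$. A sign change of the sum would, in suitable coordinates, produce zeros over an open subset. This proves the theorem of [4] in full, and with it the reformulation (2) of rational minimization, by undergraduate algebra and the intermediate value theorem.

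## References

[1] M. Balaich, M. Cocos, Zero sets and factorization of polynomials of two variables, arXiv:1210.5263, 2012.

[2] J. Bochnak, M. Coste, M.-F. Roy, Géométrie algébrique réelle, Springer-Verlag, Berlin, 1987.

[3] D. W. Dubois, G. Efroymson, Algebraic theory of real varieties I, in: Studies and Essays Presented to Yu-Why Chen on his Sixtieth Birthday, Taipei, 1970, pp. 107-135.

[4] D. Jibetean, Global optimization of rational multivariate functions, CWI Report (PNA series), Amsterdam, 2001.

[5] D. Jibetean, E. de Klerk, Global optimization of rational functions: a semidefinite programming approach, Mathematical Programming, 106(2006), pp. 93-109.

[6] T. Y. Lam, An introduction to real algebra, Rocky Mountain Journal of Mathematics, 14(1984), pp. 767-814.

[7] J. Nie, J. Demmel, M. Gu, Global minimization of rational functions and the nearest GCDs, arXiv:math/0601110, 2006.
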